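\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Oscillatory Barriers: A Matching Criterion for Generic Safety of Port-Hamiltonian Networks with Heterogeneous Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph-based synthesis of control barrier functions (CBFs) for port-Hamiltonian networks is known to give bounded-input feasibility under conditions that place an actuator on every neighbor of the constrained subsystems. We determine which placements are actually needed for connected networks of damped scalar subsystems with constant interconnection, when the convex storages grow with pairwise distinct exponents. The answer is a bipartite matching condition that can be checked in polynomial time. If it holds, then for almost all coupling and damping values, every compact set of states satisfying an open convex constraint around the equilibrium is protected by a smooth time-periodic CBF. The CBF is feasible under a finite input bound that depends on the set. If the condition fails, then for an open set of values some such constraint is violated, from an allowable state, under every bounded input. In particular, on a $(k+1)$-connected graph one actuator generically protects any $k$ nodes at distance at least two from it, whereas a controllable linear network needs $k$ actuators. A sufficient condition for polynomial storages of a common degree, using controller memory, gives a similar separation on a lattice of identical Duffing storages.
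\end{abstract}

\section{Introduction}

A safety filter needs a control barrier function (CBF)~\cite{ames}, and in a network the existence of one depends on where the actuators are. Leung and Par\'e~\cite{lp} studied this dependence for port-Hamiltonian systems. They bounded relative degree by graph distance and reshaped specifications of relative degree two with local storages. Their bounded-input guarantee, also used in~\cite{lpb}, assumes \emph{port insulation}: every neighbor of the constrained nodes has an input. This leaves open which placements admit a barrier of any form.

General constructions do not settle the question. High-order CBFs~\cite{xb}, safe backstepping~\cite{taylor} and synthesis by partial feedback linearization~\cite{cohen} handle high relative degree, but they do not provide a feasible compact safe set when many constrained coordinates share few inputs. For linear plants the difficulty is intrinsic, since semiglobal constrained stabilization is governed by right invertibility and by the zeros of the constrained output~\cite{shs}. Unstable zeros also limit CBF filters~\cite{kiss}. One is led to expect that each constrained coordinate needs its own actuator, and that a nearby actuator is better than a distant one.

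We show that both expectations are false for nonlinear storage. We consider damped scalar subsystems, constant interconnection, and convex constraints around the equilibrium. When the storages have distinct growth exponents, a matching condition on the graph is necessary and sufficient for almost every network to admit time-periodic barriers whose safe sets exhaust every such allowable set (Theorems~\ref{thm:suff} and~\ref{thm:nec}). There is no restriction on relative degree or on the number of constrained nodes. For one actuator and one constrained node in a 2-connected graph, the condition fails exactly when the two are adjacent, which is the case of relative degree two. Theorem~\ref{thm:poly} gives a sufficient condition for polynomial storages of a common degree, with generic damping and controller memory. All input bounds are finite, but they are not prescribed in advance.

The mechanism is to shake unconstrained subsystems so that their nonlinear efforts average to new inputs. This idea comes from vibrational control~\cite{meerkov} and from the saturation method for controllability~\cite{jk,as}. Cuneo and Eckmann~\cite{ce} used inequivalent nonlinear springs to control oscillator networks without state constraints, and Wang, Tan and Pu~\cite{wtp} give an example in which dither stabilizes unstable zero dynamics. Our reshaping step is a barrier counterpart of the time-periodic feedback construction of Coron and Rosier~\cite{cr}; see also~\cite{kt}. On the combinatorial side we use the Dulmage--Mendelsohn decomposition~\cite{dm}. The role of disjoint paths is related to the rigid linkages of~\cite{ferrero}, which factor minors of matrices with a given graph. The contribution here is to determine how far the oscillations can spread without violating a constraint, to convert them into smooth barriers, and to prove the converse.

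\subsection*{Notation}
We write $\T=\R/\mathbb Z$, $s^+=\max(s,0)$, and $\one_i$ for the $i$th unit vector. Smooth means $C^\infty$, and $\nabla$ is the gradient in the state. For node sets $I,J$, the symbols $x_I$ and $A_{IJ}$ denote subvectors and submatrices. We identify $\R^I$ with the vectors supported in $I$. Products and powers of vectors are entrywise.

\section{Problem Formulation}

\noindent\textit{System dynamics.}
Let $\mathcal G=(V,E)$ be a connected simple graph with $N\ge2$ nodes. Fix nonempty sets $P\subseteq V$ of \emph{port nodes} and $B\subseteq V$ of \emph{barrier nodes}. We study
\begin{equation}\label{eq:sys}
\dot x=f(x)+Gu,\qquad f(x)=A\sigma(x),\qquad A=Q-R .
\end{equation}
Node $i$ has state $x_i\in\R$, storage $H_i$ and effort $e_i=\sigma_i(x_i)=H_i'(x_i)$. The matrix $Q$ is skew-symmetric, with $Q_{ij}\ne0$ exactly when $\{i,j\}\in E$. The damping is $R=\diag(r_i)$ with $r_i>0$, and $G$ has the columns $\one_p$, $p\in P$. Thus $\mathcal G$ is the influence graph of~\cite{lp} without its loops. The admissible matrices $A$ form an open subset of $\R^{|E|+N}$. They and their principal submatrices are invertible, because $A+A^\top$ is negative definite.

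\begin{assumption}[Storage]\label{ass:st}
Each $H_i$ is smooth, with $H_i''>0$ and $H_i(0)=H_i'(0)=0$. There are $a_i,c_i>0$ such that $\sigma_i(s)/(\sgn(s)|s|^{a_i})\to c_i$ as $|s|\to\infty$.
\end{assumption}

This assumption is in force throughout. Since $\frac{d}{dt}\sum_iH_i\le-(\min_i r_i)|e|^2+|e||u|$, bounded inputs give bounded solutions on $[0,\infty)$.

The storages are \emph{heterogeneous} if the exponents $a_i$ are pairwise distinct. An example is $\sigma_i(s)=c_is(1+s^2)^{\epsilon_i}$ with distinct $\epsilon_i\ge0$, however small. Heterogeneous storages satisfy
\begin{equation}\label{eq:het}
\sup_{\lambda\in\R}\;p^\top\sigma(x+\lambda v)=+\infty\qquad\text{whenever } p_iv_i\neq0\text{ for some }i .
\end{equation}
Indeed, among these indices the one with the largest exponent dominates the sum, and its term has opposite signs as $\lambda\to\pm\infty$.

\medskip
\noindent\textit{Allowable set.}
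A \emph{specification} is an open convex set $\Omega\subseteq\R^B$ containing $0$. Its allowable set is $\mathcal A=\{x:x_B\in\Omega\}$. We define barriers for an arbitrary subspace of input directions, since the synthesis passes through systems with fictitious inputs.

\begin{definition}[Barrier]\label{def:bar}
Consider $\dot y\in F(y)+U$, where $F$ is smooth and $U$ is a linear subspace. Let $K$ be compact and $O$ open. A smooth function $h(t,y)$, $t\in\T$, is a \emph{barrier for $(K,O)$} if:
\begin{enumerate}[(i)]
\item $h>0$ on $\T\times K$, and the safe set $\{h\ge0\}$ is a compact subset of $\T\times O$;
\item $\partial_th+\nabla h^\top F>0$ on the degeneracy set $\{h=0,\ \nabla h\perp U\}$.
\end{enumerate}
\end{definition}

The definition depends on $F$ only modulo $U$, and it is preserved by linear changes of coordinates. The following standard argument turns it into bounded-input feasibility. Here $\Pi_U$ is the orthogonal projection onto $U$.

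\begin{lemma}[Feasibility]\label{lem:feas}
If $h$ is a barrier, then for some $k>0$ the smooth feedback $u=k\Pi_U\nabla h$ satisfies $\partial_th+\nabla h^\top(F+u)>-kh$ on the safe set. It is bounded there and makes the safe set forward invariant.
\end{lemma}
\begin{proof}
The function $|\Pi_U\nabla h|^2+h$ is nonnegative on the safe set. By (ii) it is positive on the compact subset where $\partial_th+\nabla h^\top F\le0$. A large $k$ therefore gives the inequality, and then $\dot h>0$ wherever $h=0$.
\end{proof}

\begin{definition}[Enforceable and defeated specifications]
The specification $\Omega$ is \emph{enforceable} if $\dot x\in f(x)+\R^P$ has a barrier for $(K,\mathcal A)$ for every compact $K\subset\mathcal A$. It is \emph{defeated} if there is an initial state in $\mathcal A$ from which every bounded measurable input, whatever its bound, takes $x_B$ out of $\overline\Omega$.
\end{definition}

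By Lemma~\ref{lem:feas}, a defeated specification is not enforceable. Our objectives are:
\begin{enumerate}[(P1)]
\item To find a condition on $(\mathcal G,P,B)$ under which, for heterogeneous storages and almost every $A$, all specifications are enforceable, and to construct the barriers.
\item To show that this condition is necessary.
\item To obtain a sufficient condition for storages with equal exponents.
\end{enumerate}

\section{Main Results}

We state the graph condition first, and then treat synthesis, obstructions and equal exponents in turn.

\subsection{The Matching Condition}

\subsubsection{Spread and Linkages}
Put $B'=B\setminus P$. Given $T\subseteq V\setminus B$, call a node of $T$ \emph{spare in $T$} if some maximum matching between $T$ and $B'$ leaves it uncovered. Informally, a spare node can be shaken because other nodes of $T$ can cancel its effect on $B'$.

\begin{definition}[Spread]
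Let $S^0=P\setminus B$. Obtain $S^{k+1}$ from $S^k$ by adding every node outside $B$ that is adjacent to a spare node of $S^k$. The final set $S$ is the \emph{spread}, and $W=V\setminus(S\cup B)$ is the \emph{remainder}.
\end{definition}

\begin{definition}[Matching condition]\label{def:mc}
A \emph{linkage} is a family of vertex-disjoint paths, one ending at each node of $B'$, that start in $S$ and have all interior nodes in $W$. The \emph{matching condition} holds if a linkage exists and no linkage visits $W$.
\end{definition}

Thus $S$ must be linked to $B'$, and only by matchings. The condition holds trivially when $B'=\emptyset$.

\begin{example}[Ring]\label{ex:ring}
Let $\mathcal G$ be a cycle, with $B=\{b\}$ and $P=\{p\}$, $p\neq b$. If $p$ is adjacent to $b$, then $p$ is not spare and $S=\{p\}$. The long way around the ring is a linkage through $W$, so the condition fails. Otherwise the spread advances in both directions and reaches both neighbors of $b$. Then $W=\emptyset$ and the condition holds.
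\end{example}

Let $S_0$ be the set of spare nodes of $S$, and let $B_0$ be the set of their neighbors in $B'$. Put $S_1=S\setminus S_0$ and $B_1=B'\setminus B_0$. Fix a maximum matching $\mu$ between $S$ and $B'$.

\begin{lemma}[Matching structure]\label{lem:dm}
\begin{enumerate}[(i)]
\item No edge joins $S_0$ to $W\cup B_1$. The matching $\mu$ sends every node of $B_0$ into $S_0$ and every node of $S_1$ into $B_1$.
\item Suppose $\mu$ covers $B'$, so that it pairs $B_1$ with $S_1$. Let $\mathcal D$ be the digraph with arcs $b\to\mu(b)$ for $b\in B_1$, and arcs $i\to j$ for $\{i,j\}\in E$, $i\in W\cup S_1$, $j\in W\cup B_1$. Some linkage visits $W$ if and only if some directed cycle of $\mathcal D$ meets both $W$ and $B_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dm}.
\end{proof}

The condition can therefore be checked in polynomial time, by computing maximum matchings and the strong components of $\mathcal D$.

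\subsubsection{Silent Directions}
Call $A$ \emph{regular} if $A_{IJ}$ is invertible whenever $I$ and $J$ are disjoint and $\mathcal G$ has a perfect matching between them. The nonzero entries of such a submatrix are independent parameters, so its determinant is a nonzero polynomial. The regular matrices thus form an open set of full measure. Define
\[
U(T)=\R^P+A\R^T,\qquad U_*=U(S),\qquad Z_*=\{v\in U_*:v_B=0\}.
\]
The space $U(T)$ consists of the input directions we would have if the efforts on $T$ could be assigned freely. The directions in $Z_*$ are invisible to the constraint.

\begin{lemma}[Silent directions]\label{lem:silent}
Let $A$ be regular.
\begin{enumerate}[(i)]
\item $Z_*\subseteq\R^S$.
\item $Z_*$ has a basis $v^1,\dots,v^J$ such that the sets $T_k=\bigcup_{l\le k}\supp v^l$, with $T_0=\emptyset$, satisfy $v^k\in U(T_{k-1})$ and $T_J=S$.
\item Suppose $\mu$ covers $B'$. Then $U_*$ projects onto $\R^B$, and $v_W=Lv_B$ for all $v\in U_*$, where $Lv_B=A_{WS_1}A_{B_1S_1}^{-1}v_{B_1}$. If the matching condition holds, then
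\begin{equation}\label{eq:Ahat}
\hat A=A_{WW}-LA_{BW}
\end{equation}
is block triangular for some ordered partition of $W$, and its diagonal blocks are principal submatrices of $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:silent}.
\end{proof}

When $\mu$ covers $B'$, the linear function $\omega=x_W-Lx_B$ vanishes on $U_*$. For every input in $U_*$, and in particular for every physical input, it obeys the \emph{residual dynamics}
\begin{equation}\label{eq:res}
\dot\omega=\hat Ae_W+(A_{WB}-LA_{BB})e_B .
\end{equation}

\subsection{Oscillatory Barrier Synthesis}

We first build a barrier as though all directions of $U_*$ were actuated, and then remove the fictitious inputs in stages.

\subsubsection{A Seed Barrier}
Call subspaces $(U,Z)$ a \emph{reduction pair} if $Z\subseteq U$, and if $z_B=0$ and $f(x+z)-f(x)\in U$ for all $z\in Z$ and all $x$. The system $\dot x\in f(x)+U$ then descends to $\R^N/Z$. A \emph{$(U,Z)$-barrier} is a barrier of this quotient system for the images of $K$ and $\mathcal A$. We regard it as a function of $(t,x)$ that is invariant under translation by $Z$.

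\begin{lemma}[Seed barrier]\label{lem:seed}
Let $V=S\cup W\cup B$ be any partition, and put $U=U(S)$ and $Z=\{v\in U:v_B=0\}$. Suppose that $U$ projects onto $\R^B$, that $v_W=Lv_B$ on $U$ for some matrix $L$, and that \eqref{eq:Ahat} is block triangular with principal submatrices of $A$ as diagonal blocks. Then a $(U,Z)$-barrier exists for every specification and every compact $K\subset\mathcal A$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:seed}.
\end{proof}

\subsubsection{Oscillatory Reshaping}
In the next lemma a scalar $\lambda$ enters the dynamics nonlinearly. At each degenerate point some value of $\lambda$ is safe, but there need not be a continuous choice of such values. We replace that choice by a fast periodic sweep, in the spirit of~\cite{cr}, and then backstep as in~\cite{taylor}.

\begin{lemma}[Oscillatory reshaping]\label{lem:osc}
Let $F(y,\lambda)$ be smooth, let $U$ be a subspace, and let a smooth $h(t,y)$ satisfy Definition~\ref{def:bar}(i) for $(K,O)$. Put
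\[
\psi(t,y,\lambda)=\partial_th(t,y)+\nabla h(t,y)^\top F(y,\lambda).
\]
Suppose $\sup_\lambda\psi>0$ at each point of $\Sigma=\{h=0,\ \nabla h\perp U\}$. Then, for every $\rho\ge0$, the system
\[
\dot y\in F(y,\lambda)+U,\qquad\dot\lambda\in\R
\]
has a barrier for $(K\times[-\rho,\rho],\,O\times\R)$.
\end{lemma}

\begin{proof}
Since $\Sigma$ is compact, there is $\Lambda>0$ with $\max_{|\lambda|\le\Lambda}\psi>0$ on $\Sigma$. Put $\ell(s)=\Lambda\sin2\pi s$. By continuity, $\int_0^1\psi(t,y,\ell(s))^+ds\ge c$ on $\Sigma$ for some $c>0$. Fix $\beta>1/c$ and define
\[
m(t,y,s)=\frac{\exp(\beta\psi(t,y,\ell(s)))}{\int_0^1\exp(\beta\psi(t,y,\ell(s')))\,ds'},\qquad
\bar\psi(t,y)=\int_0^1\psi(t,y,\ell(s))\,m(t,y,s)\,ds .
\]
The inequality $\psi\exp(\beta\psi)\ge\psi^+-1/\beta$ shows that $\bar\psi>0$ on $\Sigma$.

The map $s\mapsto\int_0^sm(t,y,s')\,ds'$ is a diffeomorphism of $\R$ that commutes with the unit shift. Let $s(t,y,\theta)$ be its inverse, and put $\gamma(t,y,\theta)=\ell(s(t,y,\theta))$. Then $\gamma$ is smooth and $1$-periodic in $t$ and $\theta$, and $\int_0^1\psi(t,y,\gamma)\,d\theta=\bar\psi$. Hence
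\[
\Psi(t,y,\theta)=\int_0^\theta\bigl[\psi(t,y,\gamma(t,y,\theta'))-\bar\psi(t,y)\bigr]\,d\theta'
\]
is also smooth and $1$-periodic in $t$ and $\theta$.

Choose a smooth compactly supported $\chi(y)$ that equals $1$ near the projection of $\{h\ge0\}$. For integers $n\ge1$ put
\[
h_n(t,y)=h(t,y)-\tfrac1n\chi(y)\Psi(t,y,nt),\qquad\gamma_n(t,y)=\gamma(t,y,nt).
\]
We have $h_n=h$ outside a fixed compact set, and $h_n\to h$ and $\nabla h_n\to\nabla h$ uniformly. For large $n$, therefore, $h_n$ satisfies Definition~\ref{def:bar}(i), and $\chi=1$ near its safe set. On that set, differentiation gives
\begin{equation}\label{eq:avg}
\partial_th_n+\nabla h_n^\top F(y,\gamma_n)
=\psi(t,y,\gamma_n)-\partial_\theta\Psi(t,y,nt)+O(1/n)=\bar\psi+O(1/n),
\end{equation}
uniformly. Let $\Sigma_n=\{h_n=0,\ \nabla h_n\perp U\}$. These sets lie in one compact set, and every limit of points of $\Sigma_n$, along a sequence $n\to\infty$, belongs to $\Sigma$. Thus \eqref{eq:avg} is positive on $\Sigma_n$ for all large $n$. Fix such an $n$ and define
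\begin{equation}\label{eq:reshape}
\tilde h(t,y,\lambda)=h_n(t,y)-\delta\bigl(\lambda-\gamma_n(t,y)\bigr)^2 .
\end{equation}
For small $\delta>0$ this is positive on $\T\times K\times[-\rho,\rho]$. Its safe set is a compact subset of $\T\times O\times\R$. At a point of its degeneracy set we have $\partial_\lambda\tilde h=0$, so $\lambda=\gamma_n$. There $\tilde h$ and its first derivatives in $(t,y)$ agree with those of $h_n$. Hence $(t,y)\in\Sigma_n$, and positivity of \eqref{eq:avg} is Definition~\ref{def:bar}(ii).
\end{proof}

\begin{theorem}[Safety from the matching condition]\label{thm:suff}
Suppose the matching condition holds. For every regular $A$, hence for almost every $A$, and for all heterogeneous storages, every specification of \eqref{eq:sys} is enforceable.
\end{theorem}

\begin{proof}
Fix $\Omega$ and a compact $K\subset\mathcal A$. With the basis of Lemma~\ref{lem:silent}(ii), put $U_k=U(T_k)$ and $Z_k=\operatorname{span}(v^1,\dots,v^k)$. We have $Z_k\subseteq U_k\cap\R^{T_k}$, and translation by $Z_k$ changes only the efforts on $T_k$. Hence $(U_k,Z_k)$ is a reduction pair. The last pair is $(U_*,Z_*)$, which has a barrier by Lemmas~\ref{lem:silent}(iii) and~\ref{lem:seed}. The first pair is $(\R^P,\{0\})$. It therefore suffices to turn a $(U_k,Z_k)$-barrier $h$ into a $(U_{k-1},Z_{k-1})$-barrier.

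Write $v=v^k$. Choose a complement $Y$ of $Z_k$, and let $\Pi$ be the projection onto $Y$ along $Z_k$. The representatives $x=y+\lambda v$ give coordinates $(y,\lambda)\in Y\times\R$ on $\R^N/Z_{k-1}$, and $x_B=y_B$. Since $v\in U_{k-1}$, the system with input space $U_{k-1}$ reads
\[
\dot y\in\Pi f(y+\lambda v)+\Pi U_{k-1},\qquad\dot\lambda\in\R .
\]
We check the hypothesis of Lemma~\ref{lem:osc}. As $\nabla h\perp Z_k$, a point of $\Sigma$ satisfies $h=0$ and $\nabla h\perp U_{k-1}$, and
\[
\psi=\partial_th+p^\top\sigma(y+\lambda v),\qquad p=A^\top\nabla h .
\]
If $p$ does not vanish on $\supp v$, then $\sup_\lambda\psi=+\infty$ by \eqref{eq:het}. If it does, then $\nabla h$ is orthogonal to $U_{k-1}+A\R^{\supp v}=U_k$. In that case $\psi(t,y,0)>0$, because $h$ is a $(U_k,Z_k)$-barrier. Lemma~\ref{lem:osc}, applied to $\Pi K$ with $\rho$ bounding $|\lambda|$ on $K$, gives the required barrier.
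\end{proof}

Like the port-transversal barrier of~\cite{lp}, the function \eqref{eq:reshape} subtracts a small multiple of a storage. Here that storage is centered on a moving point, and the step is repeated at most $N$ times.

\begin{remark}[Lossless nodes and model error]
The proof uses $R$ only through $r_i>0$ on $W$ and $\operatorname{rank}[A\ \,G]=N$. Theorem~\ref{thm:suff} thus also holds for $R\succeq0$ with these two properties. Moreover, the inequality of Lemma~\ref{lem:feas} is strict on a compact set. Each barrier and its feedback remain valid under sufficiently small uniform errors in $f$ on that set.
\end{remark}

\subsection{Structural Obstructions}

The matching condition can fail in two ways. If no matching covers $B'$, some combination of barrier states cannot be stopped quickly. If a matching covers $B'$ but a linkage visits $W$, protecting $B$ can make the residual dynamics diverge. The next two lemmas prepare these cases.

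\begin{lemma}[An unstoppable coordinate]\label{lem:stop}
Let $(U,Z)$ be a reduction pair with $\R^P\subseteq U$ and $Z=\{v\in U:v_B=0\}$. Suppose $\xi\in\R^B$ is orthogonal to $U$, and some $x^*$ satisfies $\xi^\top x^*>0$ and $\xi^\top f(x^*)>0$. Then some bounded specification is defeated.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stop}.
\end{proof}

\begin{lemma}[An active cycle]\label{lem:cycle}
Suppose $\mu$ covers $B'$ and some linkage visits $W$. There are a nonempty set $W_\Gamma\subseteq W$ and a nonempty open set of regular matrices $A$ for which:
\begin{enumerate}[(i)]
\item $\det(-\hat A_{II})<0$ whenever $W_\Gamma\subseteq I\subseteq W$;
\item for each $j\in W_\Gamma$ there are weights $\kappa_i>0$ and $\eta>0$ with
\[
\hat A_{ii}\kappa_i+\sum_{l\in W\setminus\{i,j\}}|\hat A_{il}|\kappa_l\le-\eta\qquad\text{for all }i\in W\setminus\{j\}.
\]
\end{enumerate}
\end{lemma}
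\begin{proof}
See Appendix~\ref{app:cycle}.
\end{proof}

\begin{theorem}[Necessity of the matching condition]\label{thm:nec}
Suppose the matching condition fails.
\begin{enumerate}[(i)]
\item If $\mu$ does not cover $B'$, then for every regular $A$ and all heterogeneous storages, some bounded specification is defeated.
\item If $\mu$ covers $B'$, there is a nonempty open set of matrices $A$ such that, for all heterogeneous storages, every bounded specification is defeated.
\end{enumerate}
Consequently, for any fixed heterogeneous storages, the matching condition holds if and only if all specifications are enforceable for almost every $A$.
\end{theorem}

\begin{proof}
(i): A nonzero minor of $A_{B'S}$ gives a matching of the same size, so this matrix has rank less than $|B'|$. Hence some nonzero $\xi\in\R^{B'}$ is orthogonal to $U_*$. Put $p=A^\top\xi\ne0$. There is $i\in\supp p$ such that $\xi$ is not a multiple of $\one_i$: if $\xi$ is supported on a single node, take a neighbor of that node, and otherwise take any $i\in\supp p$. Choose $v\perp\xi$ with $v_i\neq0$. By \eqref{eq:het}, some $x^*=\xi+\lambda v$ has $\xi^\top f(x^*)=p^\top\sigma(x^*)>0$. Also $\xi^\top x^*=|\xi|^2>0$. By Lemma~\ref{lem:silent}(i), $(U_*,Z_*)$ is a reduction pair, so Lemma~\ref{lem:stop} applies.

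(ii): Take $A$ from Lemma~\ref{lem:cycle}, heterogeneous storages, and a bounded $\Omega$. Let $j$ be the node of $W_\Gamma$ with the least exponent. Put $a=a_j$ and $I=\{i\in W:a_i\ge a\}$, so that $W_\Gamma\subseteq I$. By Lemma~\ref{lem:cycle}(ii) and diagonal dominance, the principal minor of $-\hat A$ on $I\setminus\{j\}$ is positive (an empty minor is $1$). Lemma~\ref{lem:cycle}(i) and Cramer's rule then show that the $(j,j)$ entry of $(\hat A_{II})^{-1}$ is positive. Rescaling row $j$ of this inverse gives $q\in\R^I$ and $\nu>0$ with
\[
q_j=1,\qquad q^\top\hat A_{II}=\nu\one_j^\top .
\]
Start at $x(0)=\rho\one_j\in\mathcal A$ with $\rho$ large, and suppose a bounded input keeps $x_B$ in $\overline\Omega$. Then $e_B$ and $x_W-\omega$ are bounded independently of $\rho$ and of the input. Put $z=q^\top\omega_I$, so that $z(0)=\rho$. For positive constants $D_1,D_2$ chosen below, consider the inequalities
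\begin{equation}\label{eq:boot}
z>\rho/2,\qquad
c_i|\omega_i|^{a_i}<D_1\kappa_iz^a\quad(i\in I\setminus\{j\}),\qquad
|\omega_i|<D_2z\quad(i\in W\setminus I).
\end{equation}
They hold at $t=0$. We estimate the dynamics up to and including a first time of failure. Below, $o(1)$ tends to zero as $\rho\to\infty$ with $D_1,D_2$ fixed, uniformly in time and input.

For $i\in I\setminus\{j\}$ we have $a_i>a$, so $\omega_i=o(1)z$. It follows that $x_j=(1+o(1))z$. Assumption~\ref{ass:st} now gives
\[
e_j=(c_j+o(1))z^a,\qquad
|e_i|\le(D_1\kappa_i+o(1))z^a\quad(i\in I\setminus\{j\}),\qquad
e_i=o(1)z^a\quad(i\in W\setminus I).
\]
By \eqref{eq:res},
\begin{equation}\label{eq:zdot}
\dot z=(\nu c_j+o(1))z^a .
\end{equation}
So $z$ increases, and the first inequality does not fail. If the second becomes an equality at $i$, then $\sgn(\omega_i)e_i=(D_1\kappa_i+o(1))z^a$, and Lemma~\ref{lem:cycle}(ii) gives
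\[
\sgn(\omega_i)\,\dot\omega_i\le\bigl(-D_1\eta+|\hat A_{ij}|c_j+o(1)\bigr)z^a .
\]
Choose $D_1>c_j\max_i|\hat A_{ij}|/\eta$. Then $|\omega_i|$ is decreasing while $z$ is increasing, which is impossible at a first failure. Finally, $|\dot\omega_i|\le(C+o(1))z^a$ for $i\in W\setminus I$, where $C$ depends on $D_1$ but not on $D_2$. Choosing $D_2>C/(\nu c_j)$ gives $|\dot\omega_i|<D_2\dot z$, so the third inequality does not fail either.

For large $\rho$, therefore, \eqref{eq:boot} holds for all time, and $z\to\infty$ by \eqref{eq:zdot}. This contradicts the boundedness of solutions under bounded inputs. The final assertion follows from (i), (ii) and Theorem~\ref{thm:suff}.
\end{proof}

The condition is easy to evaluate in two common situations, the first of which extends Example~\ref{ex:ring}.

\begin{corollary}[Distant ports]\label{cor:far}
\begin{enumerate}[(i)]
\item Let $B=\{b\}$ with $b\notin P$. The matching condition fails if and only if some neighbor $v$ of $b$ lies on every path from $P$ to $b$ and the edge $\{v,b\}$ lies on a cycle. For a 2-connected graph with one port, it fails exactly when the port is adjacent to $b$.
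\item If $\mathcal G$ is $(|B|+1)$-connected and some port has distance at least two from $B$, the matching condition holds.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:far}.
\end{proof}

Nonlinearity is essential for enforceability in (ii). The following is a version, for our definitions, of the right-invertibility obstruction of linear theory~\cite{shs}.

\begin{proposition}[Linear networks]\label{prop:lin}
Let $f(x)=ACx$ with $C=\diag(c_i)$. Suppose $(AC,G)$ is controllable, or the nodes of $B$ are at mutual distance at least three. If $|P|<|B|$, some bounded specification is defeated.
\end{proposition}
\begin{proof}
Starting from $U=\R^P$, repeatedly replace $U$ by $\R^P+ACZ$, where $Z=\{v\in U:v_B=0\}$. The spaces increase, and their limit is a reduction pair with $\dim U-\dim Z\le|P|$. So $U$ does not project onto $\R^B$, and some nonzero $\xi\in\R^B$ is orthogonal to $U$. This $\xi$ is not a left eigenvector of $AC$. In the controllable case this follows from $\xi^\top G=0$. In the other case, $\xi^\top AC$ is nonzero at a neighbor of $\supp\xi$, where $\xi$ vanishes. Thus $\xi^\top x$ and $\xi^\top f(x)$ are independent linear functions, and Lemma~\ref{lem:stop} applies.
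\end{proof}

\subsection{Storages of a Common Degree}

With equal exponents, \eqref{eq:het} is no longer available. Differences in damping can replace it, provided there is enough room around $B$. We now let the controller carry integrators. A specification is \emph{enforceable with memory} if, for every compact $K\subset\mathcal A$, there is $d\ge0$ such that the system $\dot x\in f(x)+\R^P$, $\dot\eta\in\R^d$ has a barrier for $(K\times\{0\},\,\mathcal A\times\R^d)$. Let $V_k$ be the set of nodes at distance $k$ from $B$. The set $V_1$ is the blanket of~\cite{lp}.

\begin{theorem}[Polynomial storages]\label{thm:poly}
Let all $\sigma_i$ be polynomials of the same odd degree $a\ge3$, and fix $Q$. Suppose that:
\begin{enumerate}[(a)]
\item every node at distance at least two from $B$ is the last node of a path that starts in $P$ and whose earlier nodes have distance at least three from $B$;
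\item $Q_{BV_1}$ and $Q_{V_1V_2}$ have full row rank.
\end{enumerate}
Then, for almost every $R$, every specification is enforceable with memory.
\end{theorem}

\begin{proof}
Put $C=\diag(c_i)$. Call a subspace $U\supseteq\R^P$ \emph{good} if every specification is enforceable with memory when $U$ replaces $\R^P$.

\emph{Removing one direction.} Let $v\in U$ with $v_B=0$. We claim that if $U'=U+\operatorname{span}(ACv^a)$ is good, then so is $U$. Let $h(t,z,\eta)$ be a barrier for $\dot z\in f(z)+U'$, $\dot\eta\in\R^d$. Apply Lemma~\ref{lem:osc} with $y=(z,\eta)$, drift $(f(z+\lambda v),0)$ and input space $U\times\R^d$. Here $\psi$ is a polynomial in $\lambda$ of degree at most $a$, and the coefficient of $\lambda^a$ is $\nabla_zh^\top ACv^a$. Consider a point of $\Sigma$. If this coefficient is nonzero, $\psi$ takes positive values because $a$ is odd. If it is zero, then $\nabla h\perp U'\times\R^d$, and $\lambda=0$ works. We obtain a barrier for
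\[
\dot z\in f(z+\lambda v)+U,\qquad(\dot\eta,\dot\lambda)\in\R^{d+1}.
\]
In the variable $x=z+\lambda v$ this system is $\dot x\in f(x)+U$ with $d+1$ free integrators, and $x_B=z_B$. This proves the claim.

Enlarge $\R^P$ by such directions until no new one appears, as in the saturation method of~\cite{jk}, and call the result $U_\infty$. It suffices to show that $U_\infty$ is good. Clearly $U_\infty\subseteq U(V\setminus B)$. Differentiating $AC(g+sv)^a$ at $s=0$ gives
\begin{equation}\label{eq:polar}
AC(g^{a-1}v)\in U_\infty\qquad\text{for all }g,v\in U_\infty\text{ that vanish on }B .
\end{equation}
Call a node $i$ \emph{free} if $A\one_i\in U_\infty$. Every port outside $B$ is free.

\emph{Propagation.} Let $s$ be free and at distance at least three from $B$. Let $T$ consist of $s$ and its neighbors. The vector $g=A\one_s$ has support exactly $T$. The diagonal matrix $D=C\diag(g^{a-1})$ is positive on $T$ and zero elsewhere. All vectors of $A\R^T$ vanish on $B$, so \eqref{eq:polar} gives $(AD)^kg\in U_\infty$ for all $k\ge0$. Since
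\[
(AD)^{k+1}g=A_{VT}D_{TT}(A_{TT}D_{TT})^kg_T,
\]
all nodes of $T$ are free provided the vectors $(A_{TT}D_{TT})^kg_T$, $0\le k<|T|$, are independent.

Their determinant is a polynomial in the damping values, and it is not identically zero. To see this, fix $r_s$, which fixes $g$ and $D$. For $i\in T\setminus\{s\}$ take $r_i=\tau n_i/D_{ii}$ with distinct $n_i>0$, and put $n_s=0$. As $\tau\to\infty$, we have $\tau^{-1}A_{TT}D_{TT}\to-\diag(n_i)$. The rescaled determinant tends to $\prod_{i\in T}g_i$ times a nonzero Vandermonde determinant. There are finitely many choices of $s$, so for almost every $R$, hypothesis (a) makes every node at distance at least two from $B$ free.

\emph{The blanket.} For $j\in V_1$, use (b) to choose $v\in A\R^{V_2}$ with $v_{V_1}=\one_j$. Then $v\in U_\infty$ and $v_B=0$. The vector $ACv^a$ equals $c_jA\one_j$ plus a combination of columns of free nodes, so $j$ is free. Hence $U_\infty=U(V\setminus B)$, which projects onto $\R^B$ by (b).

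Lemma~\ref{lem:seed}, with $W=\emptyset$, gives a $(U_\infty,Z)$-barrier $h$. For small $\delta>0$, the function $h-\delta|\Pi_Zx|^2$ satisfies Definition~\ref{def:bar}(i) on $\R^N$. Its gradient is orthogonal to $U_\infty\supseteq Z$ only where $\Pi_Zx=0$, and there it agrees with $h$ to first order. It is therefore a barrier, and $U_\infty$ is good.
\end{proof}

\section{A Lattice Example}

Let $\mathcal G$ be the square grid on $\{3,4,\dots,6k+3\}^2$, with arbitrary nonzero couplings. Constrain the $k^2$ nodes of $B=\{6,12,\dots,6k\}^2$, and place one port at the corner $(3,3)$. Give every node the same Duffing storage $H_i(s)=s^2/2+\epsilon s^4/4$.

The rows and columns whose index is $3$ modulo $6$ form a connected set that contains the port and has distance at least three from $B$. Every other node reaches this set by steps that strictly increase its distance from $B$. This proves hypothesis (a) of Theorem~\ref{thm:poly}. For $b\in B$ and a unit step $w$, the only neighbor of $b+w$ in $B$ is $b$, and the only neighbor of $b+2w$ in $V_1$ is $b+w$. Each matrix in (b) thus contains an invertible diagonal submatrix that uses all its rows.

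For each $\epsilon>0$ and almost every damping, the single port enforces, with memory, every specification on the $k^2$ barrier nodes. For $\epsilon=0$, Proposition~\ref{prop:lin} shows that this requires at least $k^2$ ports, wherever they are placed. Port insulation would use $4k^2$. Here the spread is $V\setminus B$ and the matching condition holds, so heterogeneous storages with a regular $A$ need one port and no memory.

\section{Conclusion}

For damped scalar networks with constant interconnection and heterogeneous storage, the matching condition decides whether all convex constraints around the equilibrium are generically enforceable. Port insulation is not needed, and one distant port can protect arbitrarily many nodes. The construction has a price: it drives unconstrained states through large and fast oscillations, and we have not estimated the resulting input bound. We also have not determined when time dependence can be removed, or the exact condition for equal exponents or vector-valued subsystems.

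\begin{thebibliography}{99}
\bibitem{ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. European Control Conf.}, 2019.
\bibitem{lp} C. H. Leung and P. E. Par\'e, ``Port-transversal barriers: Graph-theoretic safety for port-Hamiltonian systems,'' arXiv:2603.26578, 2026.
\bibitem{lpb} C. H. Leung and P. E. Par\'e, ``Bayesian safety guarantees for port-Hamiltonian systems with learned energy functions,'' arXiv:2512.24493.
\bibitem{xb} W. Xiao and C. Belta, ``High-order control barrier functions,'' \emph{IEEE Trans. Autom. Control}, vol.~67, 2022.
\bibitem{taylor} A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, ``Safe backstepping with control barrier functions,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.
\bibitem{cohen} M. H. Cohen, R. K. Cosner, and A. D. Ames, ``Constructive safety-critical control: Synthesizing control barrier functions for partially feedback linearizable systems,'' \emph{IEEE Control Syst. Lett.}, vol.~8, 2024.
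\bibitem{shs} A. Saberi, J. Han, and A. A. Stoorvogel, ``Constrained stabilization problems for linear plants,'' \emph{Automatica}, vol.~38, 2002.
\bibitem{kiss} A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, ``Regions of attraction of CBF-based safety filters for stable planar linear systems,'' arXiv:2610.21221, 2026.
\bibitem{meerkov} S. M. Meerkov, ``Principle of vibrational control: Theory and applications,'' \emph{IEEE Trans. Autom. Control}, vol.~25, 1980.
\bibitem{jk} V. Jurdjevic and I. Kupka, ``Polynomial control systems,'' \emph{Math. Ann.}, vol.~272, 1985.
\bibitem{as} A. A. Agrachev and A. V. Sarychev, ``Navier--Stokes equations: Controllability by means of low modes forcing,'' \emph{J. Math. Fluid Mech.}, vol.~7, 2005.
\bibitem{ce} N. Cuneo and J.-P. Eckmann, ``Controlling general polynomial networks,'' \emph{Commun. Math. Phys.}, vol.~328, 2014.
\bibitem{wtp} W. Wang, Y. Tan, and Y. Pu, ``Model-free output tracking of nonlinear systems via high-frequency dither,'' arXiv:2611.36968, 2026.
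\bibitem{cr} J.-M. Coron and L. Rosier, ``A relation between continuous time-varying and discontinuous feedback stabilization,'' \emph{J. Math. Syst. Estim. Control}, vol.~4, 1994.
\bibitem{kt} I. Karafyllis and J. Tsinias, ``Control Lyapunov functions and stabilization by means of continuous time-varying feedback,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~15, 2009.
\bibitem{dm} A. L. Dulmage and N. S. Mendelsohn, ``Coverings of bipartite graphs,'' \emph{Canad. J. Math.}, vol.~10, 1958.
\bibitem{ferrero} D. Ferrero, M. Flagg, H. T. Hall, L. Hogben, J. C.-H. Lin, S. A. Meyer, S. Nasserasr, and B. Shader, ``Rigid linkages and partial zero forcing,'' arXiv:1808.05553, 2018.
\bibitem{ma} T. G. Molnar and A. D. Ames, ``Composing control barrier functions for complex safety specifications,'' \emph{IEEE Control Syst. Lett.}, vol.~7, 2023.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:dm} (Matching structure)}\label{app:dm}

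(i): There is no edge from $S_0$ to $W$ because the spread has stopped, and none from $S_0$ to $B_1$ by definition. The spare nodes are exactly the endpoints of even $\mu$-alternating paths that start at uncovered nodes of $S$. Indeed, switching along such a path uncovers its endpoint, and conversely such a path appears in the symmetric difference of $\mu$ with a maximum matching that misses the node.

Let $b\in B_0$ be adjacent to a spare node $s$, and take such a path to $s$. If $b$ lies on the path, its partner is the next node and is spare. Otherwise append $b$. By maximality $b$ is covered, and appending its partner shows that the partner is spare. Thus $B_0$ is matched into $S_0$. The nodes of $S_1$ are all covered, so their partners lie in $B_1$.

(ii): The only arc leaving $b\in B_1$, and the only arc entering $\mu(b)$, is $b\to\mu(b)$. Delete these arcs from a directed cycle that meets $W$ and $B_1$. What remains is a family of disjoint paths from $S_1$ to $B_1$ with interiors in $W$. Adding the edges of $\mu$ at the other nodes of $B'$ gives a linkage that visits $W$.

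Conversely, take a linkage that visits $W$. By (i), its paths ending in $B_1$ start in $S_1$. They exhaust $S_1$, since $|S_1|=|B_1|$. A path that visits $W$ also starts in $S_1$, so it is one of them. Together with the arcs $b\to\mu(b)$, these paths form disjoint directed cycles, one of which meets $W$ and $B_1$. \qed

\subsection{Proof of Lemma~\ref{lem:silent} (Silent directions)}\label{app:silent}

(i): Let $v=Gu+Ay$ with $y\in\R^S$. The set $W\cup B_1$ contains no port and has no neighbor in $S_0$. Hence
\begin{equation}\label{eq:rows}
v_W=A_{WS_1}y_{S_1},\qquad v_{B_1}=A_{B_1S_1}y_{S_1}.
\end{equation}
Since $S_1$ is matched into $B_1$, regularity makes $A_{B_1S_1}$ injective. So $v_B=0$ implies $v_W=0$.

(ii): Let $j\in S^{k+1}\setminus S^k$, with a neighbor $s$ that is spare in $S^k$. Take a maximum matching between $S^k$ and $B'$ that misses $s$, with node sets $I\subseteq B'$ and $I'\subseteq S^k$. Adding the edge $\{j,s\}$ gives a perfect matching between the disjoint sets $I\cup\{j\}$ and $I'\cup\{s\}$. By regularity, some $y\in\R^{I'\cup\{s\}}$ has $(Ay)_I=0$ and $(Ay)_j=1$.

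The matrix $A_{B'S^k}$ has rank at most $|I|$, and its rows indexed by $I$ are independent by regularity. They therefore span its row space, so $(Ay)_{B'}=0$. Subtracting the entries on $B\cap P$ produces $v\in U(S^k)$ with $v_B=0$ and $v_j=1$.

List the vectors $\one_p$ for $p\in P\setminus B$, then the vectors just constructed in increasing order of $k$, and then any basis of $Z_*$. All of them lie in $Z_*$, and by (i) their supports have union exactly $S$. Each lies in $U(T)$, where $T$ is the union of the earlier supports. Delete every vector that lies in the span of its predecessors. This does not change the unions, and it leaves the required basis.

(iii): By regularity $A_{B'S}$ has full row rank, and the ports supply the coordinates in $B\cap P$. So $U_*$ projects onto $\R^B$. The formula for $L$ follows from \eqref{eq:rows}, with $L=0$ if $B_1=\emptyset$.

Identify $S_1$ with $B_1$ through $\mu$. The inverse of $A_{B_1S_1}$ is a polynomial in that matrix, so its $(s,b)$ entry is nonzero only if $\mathcal D$ has a walk from $b$ to $s$. Consequently $(LA_{BW})_{w'w}\ne0$ only if $\mathcal D$ has a walk from $w$ to $w'$ through $B_1$. Under the matching condition, such $w$ and $w'$ lie in different strong components. Otherwise an arc from $W$ to $B_1$ would lie on a directed cycle, contrary to Lemma~\ref{lem:dm}(ii). Partition $W$ by the strong components, in topological order. Then $LA_{BW}$ is strictly block triangular. The matrix $A_{WW}$ is block diagonal, because each edge inside $W$ gives arcs in both directions. \qed

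\subsection{Proof of Lemma~\ref{lem:seed} (Seed barrier)}\label{app:seed}

\emph{Coordinates.} The identity $v_W=Lv_B$ gives $Z\subseteq\R^S$, so $(U,Z)$ is a reduction pair. It also gives \eqref{eq:res}, and $\hat A$ is invertible by its block structure. Let the rows of $Y$ be a basis of the annihilator of $U+A\R^W$, and put $\zeta=Yx$. For every input in $U$,
\[
\dot\zeta=Me_B,\qquad M=YA_{VB}.
\]
The matrix $M^\top$ is injective. Indeed, if $\alpha^\top M=0$, then $\alpha^\top Y$ annihilates the ranges of $A$ and $G$, so $\alpha=0$.

For $v\in U$ and $y\in\R^W$ we have $\omega(v+Ay)=\hat Ay$. It follows that $\dim(U+A\R^W)=\dim U+|W|$, and that the map $x\mapsto(x_B,x_W,\zeta)$ has kernel $Z$. Since $\dim U=\dim Z+|B|$, this map has $N-\dim Z$ components. They are therefore coordinates on $\R^N/Z$.

\emph{The variables $x_B$ and $\zeta$.} Choose a compact polytope $\{y:n_l^\top y\le1\text{ for all }l\}\subset\Omega$ whose interior contains $0$ and the projection $K_B$ of $K$. Pick $\theta\in(0,1)$ with $n_l^\top y\le\theta$ on $K_B$. Pick a smooth convex $\chi\ge0$ that vanishes on $(-\infty,\theta]$ and has $\chi(1)>1$. For small $\epsilon_0>0$, the function
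\[
\Phi(y)=\epsilon_0|y|^2+\sum_l\chi(n_l^\top y)
\]
is less than $1/2$ on $K_B$. Its only critical point is its zero at the origin, and $\{\Phi\le1\}$ is a compact subset of $\Omega$. Define
\[
\phi(\zeta)=\sigma_B^{-1}\Bigl(-\frac{\epsilon M^\top\zeta}{\sqrt{1+|\zeta|^2}}\Bigr),\qquad
h_0=1-\Phi(x_B-\phi(\zeta))-\delta|\zeta|^2,
\]
omitting $\phi$ and $\zeta$ if $\zeta$ has no components. As $\epsilon\to0$, $\phi\to0$ uniformly. For small $\epsilon,\delta>0$, we thus have $h_0>0$ on $K$, and $\{h_0\ge0\}$ is compact in $(x_B,\zeta)$ and satisfies $x_B\in\Omega$. Where $h_0=0$ and $\nabla_{x_B}h_0=0$, we have $x_B=\phi(\zeta)$ and $\zeta\ne0$, so
\[
\dot h_0=\frac{2\delta\epsilon|M^\top\zeta|^2}{\sqrt{1+|\zeta|^2}}>0 .
\]
Inputs in $U$ assign $\dot x_B$ freely. Lemma~\ref{lem:feas} gives a smooth feedback $\dot x_B=k(x_B,\zeta)$ with $\dot h_0>0$ on $\{h_0=0\}$. We fix this feedback.

\emph{The variables $x_W$.} By \eqref{eq:res}, $\dot x_W=\hat Ae_W+b(x_B,\zeta)$ for a smooth $b$. Order the blocks $W_1,\dots,W_q$ so that each is driven only by itself and earlier blocks. Put $h_l=E_l-\sum_{i\in W_l}H_i$, and choose the constants $E_l$ successively. On $\{h_0,\dots,h_{l-1}\ge0\}$, the difference $\dot x_{W_l}-A_{W_lW_l}e_{W_l}$ is bounded by some $b_l$. Hence
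\[
\dot h_l\ge\bigl(\min_{i\in W}r_i\bigr)|e_{W_l}|^2-b_l|e_{W_l}| .
\]
For large $E_l$, this is positive where $h_l=0$, and $h_l>0$ on $K$.

\emph{A single function.} The set $\mathcal K=\{h_0,\dots,h_q\ge0\}$ is compact in $\R^N/Z$. So there is $c>0$ such that $\dot h_l\ge c$ at all points of $\mathcal K$ where $h_l\le c$. Take the smooth minimum $h=1-\sum_l\exp(-nh_l)$, as in~\cite{ma}. Its safe set lies in $\mathcal K$, and $h>0$ on $K$ for large $n$. Where $h=0$, the weights $\exp(-nh_l)$ sum to one, and
\[
\dot h/n=\sum_l\exp(-nh_l)\,\dot h_l\ge c-O(\exp(-nc))>0
\]
for large $n$. If also $\nabla h\perp U$, the feedback does not contribute, so $\nabla h^\top f=\dot h>0$. \qed

\subsection{Proof of Lemma~\ref{lem:stop} (An unstoppable coordinate)}\label{app:stop}

Let $\pi$ be the orthogonal projection onto $U^\perp$. The linear map $x\mapsto(\pi x,x_B)$ has kernel $Z$, and $\pi f$ is invariant under $Z$. So $\pi f$ is a continuous function of $(\pi x,x_B)$, and so is $\xi^\top f=\xi^\top\pi f$. There are therefore $c,C,\rho>0$ such that
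\[
|\pi(x-x^*)|\le\rho,\quad|x_B-x_B^*|\le\rho\qquad\Longrightarrow\qquad|\pi f(x)|\le C,\quad\xi^\top f(x)\ge c .
\]
Let $\Omega$ be the open $\epsilon$-neighborhood of the segment $[0,x_B^*]$. Since $\xi^\top x^*>0$, the points of $\overline\Omega$ with $\xi^\top x_B\ge\xi^\top x^*$ lie within $O(\epsilon)$ of $x_B^*$. Choose $\epsilon$ so that this distance is less than $\rho$ and $\epsilon|\xi|<c\rho/C$.

Suppose a solution from $x^*$ keeps $x_B$ in $\overline\Omega$. The input affects neither $\pi\dot x$ nor $\xi^\top\dot x$. While both distances above are at most $\rho$, the value $\xi^\top x$ increases, so the second distance stays below $\rho$. The first needs time at least $\rho/C$ to reach $\rho$. At time $\rho/C$ we thus have $\xi^\top x\ge\xi^\top x^*+c\rho/C$. This exceeds the maximum $\xi^\top x^*+\epsilon|\xi|$ over $\overline\Omega$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:cycle} (An active cycle)}\label{app:cycle}

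By Lemma~\ref{lem:dm}(ii), some directed cycle $\Gamma$ of $\mathcal D$ meets $W$ and $B_1$. It has at least three nodes, so its arcs come from distinct edges of $\mathcal G$. List its nodes in $W$ in cyclic order as $W_\Gamma=\{w_1,\dots,w_m\}$, so that the arc leaving $w_m$ enters $B_1$. Consecutive nodes are joined along $\Gamma$ either by an edge inside $W$ or by a \emph{relay} $w\to b\to\mu(b)\to\cdots\to w'$ through $B_1\cup S_1$. The step from $w_m$ to $w_1$ is a relay.

We first build a matrix $A^0$ in the closure of the admissible set. Take all $r_i=1$, and $A^0_{b\mu(b)}=1$ for $b\in B_1$. Give weight zero to every other edge that is not on $\Gamma$. The relays have disjoint interiors, so $A^0_{B_1S_1}$ is unit triangular in a suitable order. Thus $\hat A$ is defined and continuous near $A^0$.

By \eqref{eq:Ahat}, a relay from $w$ to $w'$ contributes to $\hat A^0$ only in position $(w',w)$, by plus or minus the product of its weights. An edge of $\Gamma$ inside $W$ contributes opposite numbers in positions $(w',w)$ and $(w,w')$. Choose the remaining weights so that step $k<m$ contributes $1/4$ in position $(w_{k+1},w_k)$, and the last relay contributes $g$ in position $(w_1,w_m)$.

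Outside the block $W_\Gamma$, the matrix $\hat A^0$ agrees with minus the identity. Hence $\det(-\hat A^0_{II})$ is the same for all $I\supseteq W_\Gamma$. It is affine in $g$, with slope $\pm4^{1-m}$. Fix $g$ to make it negative. This gives (i) at $A^0$.

For $j=w_l$, put $\kappa_i=2|g|+1$ on $\{w_1,\dots,w_{l-1}\}$ and $\kappa_i=1$ elsewhere. Once $j$ is removed, each row has diagonal entry $-1$. Apart from the contribution $g$, it has at most two other nonzero entries, each of size $1/4$ and in a column of the same weight as the row. The contribution $g$ remains only if $1<l<m$. It then lies in a row of weight $2|g|+1$ and a column of weight $1$. Hence (ii) holds at $A^0$ with $\eta=1/2$.

With $\eta=1/4$, these finitely many inequalities persist on an open neighborhood of $A^0$. The regular admissible matrices in that neighborhood form the required nonempty open set. \qed

\subsection{Proof of Corollary~\ref{cor:far} (Distant ports)}\label{app:far}

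(i): Nodes of $S^k$ that are not adjacent to $b$ are spare, so by connectedness $S$ contains a neighbor of $b$. If it contains two, every node of $S$ is spare. No edge then joins $S$ to $W$, and the condition holds.

Suppose $S$ contains exactly one neighbor $v$ of $b$. Then $v$ is the only node of $S$ with a neighbor outside $S$, so it lies on every path from $P$ to $b$. Every path from $b$ to $v$ has its interior in $W$. A linkage visiting $W$ therefore exists exactly when $\{v,b\}$ lies on a cycle.

Conversely, suppose a neighbor $v$ of $b$ lies on every path from $P$ to $b$. By induction on $k$, each node of $S^k\setminus\{v\}$ is reached from $P$ by a path avoiding $v$ and $b$, so it is not adjacent to $b$, and $v$ is not spare in $S^k$. Thus $v$ is the only neighbor of $b$ in $S$, and the previous paragraph applies. In a 2-connected graph every edge lies on a cycle, and with one port the only possible such $v$ is the port itself.

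(ii): The distant port is spare, so $S_0\ne\emptyset$. By Lemma~\ref{lem:dm}(i), the set $S_1\cup B_0\cup(B\cap P)$ has at most $|B|$ nodes. Removing it leaves $S_0$ and $W\cup B_1$, with no edge between them. Connectivity forces $W=B_1=\emptyset$. Then $\mu$ covers $B'=B_0$, and no linkage visits $W$. \qed

\end{document}
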